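\documentclass[11pt,reqno]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\br}{\mathbf{BR}}
\newcommand{\dv}{\operatorname{div}_h}
\newcommand{\dt}{\Delta t}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{ass}{Assumption}
\newtheorem{defn}[thm]{Definition}
\newtheorem{alg}{Algorithm}
\numberwithin{equation}{section}

\title{Lower bounds for mesh-independent methods in second-order potential mean field games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Liu and Pfeiffer proved that the Generalized Frank-Wolfe (GFW) algorithm has a mesh-independent linear rate on the theta-scheme for convex potential mean field games with semi-concave data and a separable running cost. Their iteration bound is exponential in the inverse of the viscosity $\sigma$. We determine how far it can be lowered. Let $L$ be the Lipschitz modulus of the coupling and let $\kappa=L/\sigma$ be large. The worst-case contraction factor of GFW is $1-\Theta(1/\kappa)$, for their stepsize rule and for exact line search. An accelerated method reaches accuracy $\varepsilon$ in $O(\sqrt\kappa\log(1/\varepsilon))$ iterations on every admissible mesh. Our main result is that this count is optimal up to a constant factor, as long as it is below a small multiple of $\sigma^{-d/2}$, where $d$ is the dimension. Optimality holds among methods that average best responses if $\varepsilon\le\sigma^6$. It holds among all deterministic algorithms that access the coupling by evaluating it along curves of densities if $\varepsilon\le\dt^8$, where $\dt$ is the time step.
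\end{abstract}

\maketitle

\section{Introduction}

\subsection{Context and main contributions}

We study the number of iterations needed to compute the equilibrium of a second-order mean field game (MFG) \cite{HMC,LL}. The system is posed on $[0,1]\times\mathbb T^d$:
\begin{equation}\label{eq:mfg}\tag{MFG}
\begin{cases}
-\partial_tu-\sigma\Delta u+H^c(t,x,\nabla u)=f^c(t,x,m(t)), & u(1)=g^c,\\
\partial_tm-\sigma\Delta m-\operatorname{div}\big(mH^c_p(t,x,\nabla u)\big)=0, & m(0)=m_0^c,
\end{cases}
\end{equation}
with $H^c(t,x,p)=\sup_v\{-p\cdot v-\ell^c(t,x,v)\}$. If $f^c$ derives from a convex potential, the equilibrium minimizes a convex functional, and the Generalized Frank-Wolfe (GFW) algorithm applies. One iteration evaluates the coupling along a curve of densities, computes the best response to the resulting cost, and averages. Fictitious play \cite{CH} is a special case.

Lavigne and Pfeiffer \cite{LaP} proved that GFW converges linearly for the continuous problem. Liu and Pfeiffer \cite{LP} applied it to the theta-scheme of \cite{BLP} and obtained a linear rate whose constants do not depend on the mesh. Later works treat local couplings and their discretization \cite{NS1,NS2}, and a mirror-prox method with grid-independent stepsizes and a sublinear rate \cite{BEVZ}. These results are all upper bounds.

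Our starting point is \cite[Sec.\ 4.5]{LP}, where the mesh-independent constants are expressed in terms of the viscosity $\sigma$ and of the Lipschitz modulus $L$ of the coupling. For small $\sigma$, the contraction factor found there differs from $1$ by a quantity of order $L^{-1}\sigma^2e^{-C/\sigma}$. We ask how much of this deterioration is due to the proof, how much to GFW, and how much to the problem itself. With $\kappa=L/\sigma$ large, the answers are as follows.
\begin{enumerate}
\item The exponential is due to the proof. The worst-case factor of GFW is $1-\Theta(1/\kappa)$, both for the stepsize rule of \cite{LP} and for exact line search (Theorems \ref{thm:upper} and \ref{thm:gfw}).
\item Averaging the costs as well as the responses gives the factor $1-c/\sqrt\kappa$, with the same work per iteration (Theorem \ref{thm:upper}).
\item For each $k<\sigma^{-d/2}$, there is a game on which every method that averages $k$ best responses has a gap of at least $c\sigma^5e^{-Ck/\sqrt\kappa}$, on every admissible mesh. The method may choose its weights with full knowledge of the solution (Theorem \ref{thm:br}).
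\item On a given mesh, if $k+\sqrt\kappa\log(1/\dt)\le c\sigma^{-d/2}$, every deterministic algorithm that evaluates the coupling along $k$ curves has a worst-case gap of at least $c\dt^7e^{-Ck/\sqrt\kappa}$. Its other computations are unrestricted (Theorem \ref{thm:oracle}).
\end{enumerate}
The last two statements are the main contribution. We are not aware of earlier complexity lower bounds for this class of games.

The count $\sqrt\kappa\log(1/\varepsilon)$ is classical for smooth strongly convex minimization in large dimension \cite{NY,Nes04,DT}, and Frank-Wolfe methods have lower bounds over specially chosen feasible sets \cite{Jag,GL}. These results do not apply here. The space dimension is fixed, and the feasible set is given by the Fokker-Planck equation. More seriously, the coupling of \cite{LaP,LP} is Lipschitz from $\mathbb L^2$ to $\mathbb L^\infty$. The Hessian of its potential then has Hilbert-Schmidt norm at most $L$, so only boundedly many eigenvalues are of order $L$. This excludes the tridiagonal quadratic example of \cite{Nes04}.

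We therefore construct a hard function whose gradient is Lipschitz from $\ell^2$ to $\ell^1$ with an absolute constant. We embed it in the oscillations of wavelength $\sqrt\sigma$, which the best response amplifies by a factor of order $1/\sigma$. There are about $\sigma^{-d/2}$ such oscillations, which explains the restriction on $k$.

Several ingredients are borrowed. The relation between kinetic energy and relative entropy is classical, see \cite{BCDN} for MFGs; we need a version for the theta-scheme. The accelerated method is an instance of the schemes of Nesterov \cite{Nes05} and Tseng \cite{Tse}. Resisting oracles and zero-chains come from \cite{NY,CDHS}. Smoothed maxima of affine functions serve as hard instances in \cite{GN,DT}, and the sparse smoothing by the power $3/2$ appears in \cite{PNM}.

Section \ref{sec:results} contains the setting and the statements. The upper bounds are proved in Section \ref{sec:upper}. Section \ref{sec:gfw} linearizes the best response and proves the lower bounds for GFW. Section \ref{sec:general} treats general methods.

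\subsection{Notation}

We fix $d\ge1$, $\theta\in(1/2,1)$ and $K\ge1$. The letters $c$ and $C$ denote positive constants that depend only on $(d,\theta,K)$ and may change from line to line. We say that $\kappa$ is \emph{large} if it exceeds such a constant.

Let $\dt=1/T$ and $h=1/N$, with $T$ and $N$ integers. We set $\cT=\{0,\dots,T-1\}$ and $S=(h\mathbb Z/\mathbb Z)^d$. Unlike \cite{LP}, we work with densities: $\langle a,b\rangle=h^d\sum_{x\in S}a(x)\cdot b(x)$, and the norms $\|\cdot\|_p$ carry the same weight. For functions of $(t,x)$,
\[
(a,b)=\dt\sum_{t\in\cT}\langle a(t),b(t)\rangle,\qquad \|a\|^2=(a,a),\qquad \|a\|_{\infty,2}=\max_t\|a(t)\|_2 .
\]
The unweighted norms of $\R^n$ are written $|\cdot|_p$, with $|\cdot|=|\cdot|_2$. The operators $\nabla_h$, $\dv$ and $\Delta_h$ are the centered gradient, the centered divergence and the $(2d+1)$-point Laplacian. A function $a$ on $\mathbb T^d$ or $S$ is $K$-semi-concave if $a(x+y)+a(x-y)-2a(x)\le2K|y|^2$ for all $x,y$.

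\section{The discrete problem and main results}\label{sec:results}

\subsection{Problem formulation}

Let $\sigma>0$, $L\in(0,K]$ and $\kappa=L/\sigma$. Note that $\sigma$ is small when $\kappa$ is large. We denote by $\cG(L)$ the class of data $(\ell^c,g^c,m_0^c,f^c)$ that satisfy the following assumption.

\begin{ass}\label{ass}
\begin{enumerate}
\item \emph{Regularity.} The cost $\ell^c$ is $C^1$ in $v$, and $|\ell_v^c(t,x,0)|\le K$. The maps $\ell^c$, $\ell^c_v$, $f^c$, $g^c$, $m_0^c$ are $K$-Lipschitz in $t$ and in $x$. The probability density $m_0^c$ is bounded by $K$.
\item \emph{Structure.} The cost $\ell^c$ is $(1/K)$-strongly convex in $v$ and has the form $\sum_i\ell_i^c(t,x,v_i)$. The maps $\ell^c$, $f^c$, $g^c$ are $K$-semi-concave in $x$.
\item \emph{Coupling.} The map $m\mapsto f^c(t,\cdot,m)$ is the derivative of a convex function $F^c(t,\cdot)$ on the probability densities of $\mathbb L^2(\mathbb T^d)$, and
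$|f^c(t,x,m)-f^c(t,x,m')|\le L\|m-m'\|_{\mathbb L^2}$.
\end{enumerate}
\end{ass}

These are the hypotheses under which the optimality gap is estimated in \cite[Thm.\ 4.9]{LP}, with a common bound $K$ for the constants. We have made explicit the Lipschitz continuity of $\ell^c_v$ in $x$, which is needed in \cite[Lem.\ 4.19]{LP}. With $M=K^2(2+3\sqrt d)$, a mesh is called \emph{admissible} if
\begin{equation}\label{eq:cfl}\tag{CFL}
\dt\le\frac{h^2}{2d(1-\theta)\sigma},\qquad h\le\frac{2(1-\theta)\sigma}{M}.
\end{equation}
All meshes below are admissible. In particular, $\dt\le h\le\sigma/5$.

The data are discretized as in \cite{LP}. A density on $S$ is identified with a function that is constant on each cell. The functions $\ell$, $g$ and $F$ are the restrictions of $\ell^c$, $g^c$ and $F^c$, while $m_0$ and $f$ are the cell averages of $m_0^c$ and $f^c$. Then $f(t,\cdot,m)$ is the derivative of $F(t,\cdot)$ for $\langle\cdot,\cdot\rangle$. For a curve of densities $m$, we write $f[m](t,x)=f(t,x,m(t))$. Let
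\[
R=(I-\theta\sigma\dt\Delta_h)^{-1},\qquad P=(I+(1-\theta)\sigma\dt\Delta_h)R .
\]
The feasible set $\cA$ consists of the pairs $X=(m,w)$ with $w=mv$, $|v|\le M$, and
\begin{equation}\label{eq:fp}
m(t+1)=Pm(t)-\dt\,R\dv w(t),\qquad m(0)=m_0 .
\end{equation}
The theta-scheme is equivalent to the minimization over $\cA$ of the convex function \cite[Sec.\ 2.2]{LP}
\[
J(X)=G(X)+\cF(m),\qquad G(X)=(\ell(\cdot,\cdot,v),m)+\langle g,m(T)\rangle,\qquad \cF(m)=\dt\sum_{t\in\cT}F(t,m(t)).
\]
We denote the minimum by $J^*$.

Let $\rho$ be the convolution kernel of $R$, which is a probability vector, and let $r=(1-\theta)\sigma\dt/h^2$. By \eqref{eq:cfl}, for $|\omega|\le M$,
\[
\pi_\omega=(1-2dr)\rho+\sum_{i=1}^d\sum_\pm\Big(r\pm\frac{\dt\,\omega_i}{2h}\Big)\rho(\cdot\mp he_i)
\]
is a convex combination of probability vectors. Equation \eqref{eq:fp} describes the Markov chain whose increment from $(t,x)$ has law $\pi_{v(t,x)}$. Given a cost $\phi\colon\cT\times S\to\R$, define $u(T)=g$ and
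\begin{equation}\label{eq:dp}
u(t,x)=\min_{|\omega|\le M}\Big\{\dt\big(\ell(t,x,\omega)+\phi(t,x)\big)+\sum_{y\in S}\pi_\omega(y)u(t+1,x+y)\Big\}.
\end{equation}
The last sum equals $Pu(t+1)+\dt\,\omega\cdot\nabla_hRu(t+1)$, evaluated at $x$. The minimizing feedback defines the \emph{best response} $\br(\phi)\in\cA$. It minimizes $J_\phi(X)=G(X)+(\phi,m)$.

\subsection{Algorithms and convergence results}

Both algorithms below start from a curve of densities $m^0$. We write $X^k=(m^k,w^k)$, $\bar X^k=(\bar m^k,\bar w^k)$ and $\gamma_k=J(X^k)-J^*$. We also set
\[
K_1=Ke^{7dK^2},\qquad \mu=\frac{1-\theta}{16dKK_1}.
\]

\begin{alg}[GFW]\label{alg:gfw}
Set $X^1=\br(f[m^0])$. For $k\ge1$, set $\bar X^k=\br(f[m^k])$ and $X^{k+1}=(1-\lambda_k)X^k+\lambda_k\bar X^k$. The stepsize is given either by \emph{exact line search}, which minimizes $J(X^{k+1})$ over $\lambda_k\in[0,1]$, or by the rule of \cite{LP}:
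\begin{equation}\label{eq:rule}
\lambda_k=\min\Big\{\frac{\bar\gamma_k}{L\|m^k-\bar m^k\|_{\infty,2}^2},1\Big\},\qquad \bar\gamma_k=J_{f[m^k]}(X^k)-J_{f[m^k]}(\bar X^k).
\end{equation}
We take $\lambda_k=1$ if the denominator vanishes.
\end{alg}

\begin{alg}[Accelerated best response]\label{alg:acc}
Let $\lambda=\min\{1/2,\sqrt{\mu/\kappa}\}$. Set $\phi^1=f[m^0]$ and $X^1=\bar X^1=\br(\phi^1)$. For $k\ge1$, set
\begin{align*}
\hat m^k&=(1-\lambda)m^k+\lambda\bar m^k, & \phi^{k+1}&=(1-\lambda)\phi^k+\lambda f[\hat m^k],\\
\bar X^{k+1}&=\br(\phi^{k+1}), & X^{k+1}&=(1-\lambda)X^k+\lambda\bar X^{k+1}.
\end{align*}
\end{alg}

\begin{thm}[Upper bounds]\label{thm:upper}
For every game in $\cG(L)$, every admissible mesh, every $m^0$ and every $k\ge1$, the following holds.
\begin{enumerate}
\item Algorithm \ref{alg:gfw}, with either stepsize, satisfies $\gamma_1\le K\sqrt d$ and
$\gamma_{k+1}\le\big(1-\frac12\min\{1,\mu/\kappa\}\big)\gamma_k$.
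\item Algorithm \ref{alg:acc} satisfies $\gamma_k\le K\sqrt d\,(1-\lambda)^{k-1}$.
\end{enumerate}
\end{thm}

\subsection{Lower bounds}

A \emph{model game} is an element of $\cG(L)$ with $\ell^c=|v|^2/2$, $g^c=0$ and $m_0^c=1$. All our examples are model games with a bounded coupling. After a rescaling of time, \cite[Thm.\ 3]{LaP} shows that \eqref{eq:mfg} has a unique classical solution for such games. This is the remaining hypothesis of \cite{LP}, and we do not use it.

\begin{thm}[GFW]\label{thm:gfw}
Let $\kappa$ be large.
\begin{enumerate}
\item There is a model game such that, on every admissible mesh and for some $m^0$, Algorithm \ref{alg:gfw} with the rule \eqref{eq:rule} satisfies $\gamma_k\ge c\sigma(1-C/\kappa)^k$ for all $k\ge1$.
\item There is a model game such that, on every admissible mesh and for some $m^0$, Algorithm \ref{alg:gfw} with exact line search satisfies $\liminf_k\gamma_k^{1/k}\ge1-C/\kappa$.
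\end{enumerate}
\end{thm}

For $\Lambda\ge1$, a \emph{$\Lambda$-combination} is a finite linear combination whose coefficients have $\ell^1$-norm at most $\Lambda$.

\begin{defn}\label{def:br}
Set $\bar m^0(t)=m_0$ for all $t$. Given $\bar X^1,\dots,\bar X^j$, let $\mathcal M_j$ be the set of densities that are $\Lambda$-combinations of the $\bar m^i(s)$, with $0\le i\le j$ and $0\le s\le T$. A point $X=(m,w)\in\cA$ is \emph{$\Lambda$-reachable with $k$ best responses} if there are $\bar X^j=\br(\phi^j)$, $1\le j\le k$, such that:
\begin{itemize}
\item each $\phi^j(t)$ is a $\Lambda$-combination of functions $f(s,\cdot,m')$ with $s\in\cT$ and $m'\in\mathcal M_{j-1}$;
\item each $m(t)$ belongs to $\mathcal M_k$.
\end{itemize}
\end{defn}

No condition is imposed on how the coefficients are found. The case $\Lambda=1$ covers, for the initial guess $\bar m^0$, GFW with arbitrary stepsizes in $[0,1]$, its away-step and fully corrective variants, and Algorithm \ref{alg:acc}. Larger values of $\Lambda$ allow extrapolation.

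\begin{thm}[Best-response methods]\label{thm:br}
Let $\kappa$ be large, let $\Lambda\ge1$, and let $1\le k<\sigma^{-d/2}$. There is a model game such that, on every admissible mesh, every $X$ that is $\Lambda$-reachable with $k$ best responses satisfies
\[
J(X)-J^*\ge c\,\Lambda^{-6}\sigma^5\exp\big(-Ck/\sqrt\kappa\big).
\]
\end{thm}

\begin{defn}\label{def:oracle}
A \emph{deterministic algorithm with $k$ evaluations} knows the mesh, $\sigma$, $L$, $\ell$, $g$ and $m_0$. In round $j=1,\dots,k$, it submits an arbitrary curve of densities $m^j$. It receives $F(t,m^j(t))$ and $f(t,\cdot,m^j(t))$ for all $t\in\cT$. It finally returns a point of $\cA$. The queries and the output are Borel functions of the previous answers.
\end{defn}

\begin{thm}[Deterministic algorithms]\label{thm:oracle}
Let $\kappa$ be large. Fix an admissible mesh and $k\ge1$ such that
\begin{equation}\label{eq:range}
k+\sqrt\kappa\log T\le c\,\sigma^{-d/2}.
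\end{equation}
For every deterministic algorithm with $k$ evaluations, there is a model game on which its output $X$ satisfies
\[
J(X)-J^*\ge c\,\dt^7\exp\big(-Ck/\sqrt\kappa\big).
\]
\end{thm}

\begin{cor}[Complexity]\label{cor}
Let $\kappa$ be large, fix an admissible mesh, and assume that $\sqrt\kappa\log(1/\varepsilon)\le c\sigma^{-d/2}$. Each of the following numbers lies between $c\sqrt\kappa\log(1/\varepsilon)$ and $C\sqrt\kappa\log(1/\varepsilon)$:
\begin{enumerate}
\item if $\varepsilon\le\sigma^6$, the least $k$ such that, for every game in $\cG(L)$, a point with gap at most $\varepsilon$ is $1$-reachable with $k$ best responses;
\item if $\varepsilon\le\dt^8$, the least $k$ such that some deterministic algorithm with $k$ evaluations achieves a gap of at most $\varepsilon$ on all of $\cG(L)$.
\end{enumerate}
\end{cor}

\begin{proof}
Algorithm \ref{alg:acc} gives the upper bounds. Let $k\le c'\sqrt\kappa\log(1/\varepsilon)$, with $c'$ a small constant. Theorem \ref{thm:br} applies in the first case. Theorem \ref{thm:oracle} applies in the second, since $\log T\le\log(1/\varepsilon)$. In both cases the gap is at least $c\,\varepsilon^{7/8}\varepsilon^{1/16}$. This exceeds $\varepsilon$, because $\varepsilon\le\sigma$ is small.
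\end{proof}

For $L=1$ and $d\ge2$, the corollary covers accuracies down to $\exp(-c\sigma^{-(d-1)/2})$. For $d=1$, it requires $L\log^2(1/\varepsilon)\le c$.

\section{Proof of the upper bounds}\label{sec:upper}

A cost $\phi$ is called \emph{regular} if each $\phi(t)$ is $K$-Lipschitz and $K$-semi-concave. Convex combinations of costs $f[m]$ are regular. The first lemma is \cite[Lem.\ 4.21]{LP}, which is stated there for costs $f[m]$. We recall the argument to show that regularity suffices.

\begin{lem}[Density bound]\label{lm:density}
If $\phi$ is regular and $(m,mv)=\br(\phi)$, then $m\le K_1$.
\end{lem}

\begin{proof}
Lipschitz and semi-concavity bounds are preserved by minima and by averages of translates. By \eqref{eq:dp}, the functions $u(t+1)$ and $Ru(t+1)$ are thus $3K$-Lipschitz and $3K$-semi-concave. Let $p=\nabla_hRu(t+1)$. The unconstrained minimizer of $\ell(t,x,\omega)+\omega\cdot p(x)$ has norm at most $K(K+3\sqrt dK)\le M$, so it equals $v(t,x)$.

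By separability, $v_i(t,x)=V_i(x,p_i(x))$, where $V_i$ is $K^2$-Lipschitz in $x$, and non-increasing and $K$-Lipschitz in $p_i$. Semi-concavity gives $p_i(x+he_i)-p_i(x-he_i)\le12Kh$. Hence $-\dv v\le7dK^2$. At each point, the explicit part of \eqref{eq:fp} combines values of $m(t)$ with non-negative weights of sum $1-\dt\dv v$. Since $R$ is an averaging operator, $\|m(t+1)\|_\infty\le(1+7dK^2\dt)\|m(t)\|_\infty$.
\end{proof}

The exponential in \cite{LP} comes from Gronwall's inequality in an energy estimate. We use the relative entropy instead.

\begin{lem}[Entropy estimate]\label{lm:entropy}
For $(m,mv)$ and $(\tilde m,\tilde m\tilde v)$ in $\cA$, and for $0\le t\le T$,
\[
\Big\langle m(t),\log\frac{m(t)}{\tilde m(t)}\Big\rangle\le\frac{4d}{(1-\theta)\sigma}\big(|v-\tilde v|^2,m\big).
\]
\end{lem}

\begin{proof}
The weights of the explicit step may vanish under \eqref{eq:cfl}, so we use the implicit step to bound $\pi_\omega$ from below. Let $\rho_i=\rho(\cdot+he_i)+\rho(\cdot-he_i)$ and $\bar\rho=\sum_i\rho_i$. With $r'=\theta\sigma\dt/h^2\ge r$, the definition of $R$ gives $(1+2dr')\rho\ge r'\bar\rho$. Since $s=2dr\le1$, we obtain $\rho\ge r\bar\rho/2$. By translation, $\rho(\cdot\pm he_i)\ge r\rho/2$. Therefore
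\[
\pi_\omega\ge\Big(1-s+\frac{s^2}{4d}\Big)\rho\ge\frac{\rho}{4d}\ge\frac{r}{8d}\bar\rho .
\]
By the Cauchy-Schwarz inequality, $|\pi_\omega-\pi_{\tilde\omega}|^2\le\frac{\dt^2}{4h^2}\bar\rho\sum_i|\omega_i-\tilde\omega_i|^2\rho_i$. It follows that
\[
\sum_y\pi_\omega\log\frac{\pi_\omega}{\pi_{\tilde\omega}}\le\sum_y\frac{|\pi_\omega-\pi_{\tilde\omega}|^2}{\pi_{\tilde\omega}}\le\frac{4d\,\dt}{(1-\theta)\sigma}|\omega-\tilde\omega|^2 .
\]
By the chain rule, the relative entropy of the laws of the two Markov chains satisfies the announced bound. Passing to the marginals at time $t$ does not increase it.
\end{proof}

\begin{lem}[Quadratic growth]\label{lm:growth}
Let $\phi$ be regular and let $\tilde X=(\tilde m,\tilde m\tilde v)=\br(\phi)$. If $X=(m,mv)\in\cA$ and $m\le K_1$, then
$J_\phi(X)-J_\phi(\tilde X)\ge\mu\sigma\|m-\tilde m\|_{\infty,2}^2$.
\end{lem}

\begin{proof}
Evaluate the bracket in \eqref{eq:dp} at $\omega=v(t,x)$, use strong convexity, and sum against $m$. This gives $J_\phi(X)-J_\phi(\tilde X)\ge\frac1{2K}(|v-\tilde v|^2,m)$. For $a,b\in[0,K_1]$, we have $a\log(a/b)-a+b\ge(a-b)^2/(2K_1)$. Lemmas \ref{lm:density} and \ref{lm:entropy} now yield the result.
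\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
By Lemma \ref{lm:density}, $m^k$ and $\bar m^k$ are bounded by $K_1$ for $k\ge1$. Let $l_m(m')=\cF(m)+(f[m],m'-m)$. Assumption \ref{ass} gives
\begin{equation}\label{eq:smooth}
l_m(m')\le\cF(m')\le l_m(m')+\tfrac L2\|m'-m\|_{\infty,2}^2 .
\end{equation}
A $2K$-Lipschitz function on the torus has oscillation at most $K\sqrt d$. Hence, for both algorithms,
\begin{equation}\label{eq:first}
\gamma_1\le J(X^1)-\min_\cA(G+l_{m^0})=\cF(m^1)-l_{m^0}(m^1)\le(f[m^1]-f[m^0],m^1-m^0)\le K\sqrt d .
\end{equation}

\textbf{GFW.} As in \cite{LP}, \eqref{eq:smooth} and the convexity of $G$ give $\gamma_k\le\bar\gamma_k$ and
\begin{equation}\label{eq:descent}
\gamma_{k+1}\le\gamma_k-\lambda_k\bar\gamma_k+\tfrac L2\lambda_k^2\|m^k-\bar m^k\|_{\infty,2}^2 .
\end{equation}
For the rule \eqref{eq:rule}, the right-hand side is at most $(1-\lambda_k/2)\gamma_k$, and $\lambda_k\ge\min\{1,\mu/\kappa\}$ by Lemma \ref{lm:growth}. From the same point, exact line search does at least as well.

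\textbf{Accelerated method.} Let $A_1=l_{m^0}$ and $A_{k+1}=(1-\lambda)A_k+\lambda l_{\hat m^k}$. Each $A_k$ is an affine minorant of $\cF$ with slope $\phi^k$. Thus $\underline J_k=(G+A_k)(\bar X^k)$ is at most $J^*$. Put $\delta=\|\bar m^{k+1}-\bar m^k\|^2_{\infty,2}$ and $V=(G+l_{\hat m^k})(\bar X^{k+1})$. Lemma \ref{lm:growth} gives
\[
\underline J_{k+1}\ge(1-\lambda)(\underline J_k+\mu\sigma\delta)+\lambda V .
\]
Since $m^{k+1}-\hat m^k=\lambda(\bar m^{k+1}-\bar m^k)$, inequality \eqref{eq:smooth} at $\hat m^k$ gives
\[
J(X^{k+1})\le(1-\lambda)J(X^k)+\lambda V+\tfrac L2\lambda^2\delta .
\]
We have $L\lambda^2/2\le\mu\sigma/2\le(1-\lambda)\mu\sigma$. Hence $J(X^k)-\underline J_k$ contracts by the factor $1-\lambda$ at each iteration, and \eqref{eq:first} bounds its first value.
\end{proof}

\section{Lower bounds for the GFW algorithm}\label{sec:gfw}

From now on, $\kappa$ is large, $\ell^c=|v|^2/2$, $g^c=0$ and $m_0^c=1$.

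\subsection{Linearization of the best response}

Equation \eqref{eq:fp} reads $m=1+\cL w$. The operator $\cL$ and its adjoint for $(\cdot,\cdot)$ are
\[
\cL w(t)=-\dt\sum_{\tau<t}P^{t-1-\tau}R\dv w(\tau),\qquad
\cL^*\phi(\tau)=\dt\sum_{\tau<s<T}\nabla_hRP^{s-1-\tau}\phi(s).
\]
We set $\cK=\cL\cL^*$ and
\[
q=\lceil\sigma^{-1/2}\rceil,\qquad\Xi=\{q,\dots,2q-1\}^d,\qquad\chi(t)=(2t\dt-1)_+,\qquad\cT_+=\{t\in\cT\mid\chi(t)>0\}.
\]
For $\xi\in\Xi$, we have $0<\xi_ih\le\sqrt\sigma\le1/4$. The cell average $\psi_\xi$ of $\psi_\xi^c(x)=\cos(2\pi\xi\cdot x)$ equals $\psi^c_\xi$ times a constant in $[1/2,1]$. On $S$, the $\psi_\xi$ are therefore orthogonal, have mean zero, and satisfy $1/8\le\|\psi_\xi\|_2^2\le1/2$.

\begin{lem}[Linear response]\label{lm:linear}
\begin{enumerate}
\item We have $\|\cL w\|_{\infty,2}\le C\sigma^{-1/2}\|w\|$ and $\|\cK\phi\|_{\infty,2}\le C\sigma^{-1}\|\phi\|$.
\item For $\xi\in\Xi$, the operator $\cK$ preserves the functions of the form $\zeta(t)\psi_\xi(x)$. On time-independent functions $\psi$, the map $\psi\mapsto\cK(\chi\psi)(t)$ is a Fourier multiplier with a real even symbol $\widehat\cK_t$, and
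\[
-C\le\widehat\cK_t\le C/\sigma,\qquad\widehat\cK_t(\xi)\ge c/\sigma\quad\text{for }\xi\in\Xi,\ t\in\cT_+ .
\]
\item If each $\phi(t)$ is $A$-Lipschitz with $A\le c\sqrt\sigma$, then $(m,mv)=\br(\phi)$ satisfies $|v|\le\sqrt dA$ and
\[
\|m-1+\cK\phi\|_{\infty,2}\le CA^2/\sigma .
\]
\end{enumerate}
\end{lem}

\begin{proof}
\textbf{Step 1.} For a frequency $\xi$, let
\[
D_1=\frac4{h^2}\sum_i\sin^2(\pi\xi_ih),\qquad D_2=\frac1{h^2}\sum_i\sin^2(2\pi\xi_ih)\le D_1,\qquad y=\sigma\dt D_1 .
\]
The symbol of $P$ is $\hat P=(1-(1-\theta)y)/(1+\theta y)$. The symbol of $R\dv$ has squared norm $D=D_2/(1+\theta y)^2$. Since $1-|\hat P|\ge(2\theta-1)y/(1+\theta y)$,
\[
\dt\,D\sum_{j=0}^{T-1}|\hat P|^{2j}\le\frac1{(2\theta-1)\sigma}.
\]
The Cauchy-Schwarz inequality and Parseval's identity give the bound on $\cL$. Then $\|\cL^*\phi\|\le C\sigma^{-1/2}\|\phi\|$ by duality, and the bound on $\cK$ follows.

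\textbf{Step 2.} In Fourier variables,
\[
\widehat{\cK\phi}(t,\xi)=\dt^2D\sum_{\tau<t}\ \sum_{\tau<s<T}\hat P^{t-1-\tau}\hat P^{s-1-\tau}\hat\phi(s,\xi).
\]
The coefficients are real and even in $\xi$, which proves the structural claims. The bound $\widehat\cK_t\le C/\sigma$ follows from Step 1. If $\hat P\ge0$, then $\widehat\cK_t\ge0$. If $\hat P<0$, then $|\hat P|\le(1-\theta)/\theta<1$, so $|\widehat\cK_t|\le C\dt^2/h^2\le C$.

Let $\xi\in\Xi$. Then $D_2\ge16/\sigma$ and $y\le C\dt$. Thus $D\ge c/\sigma$, $\hat P\ge1-C\dt>0$, and $\hat P^{2T}\ge c$. For $t\in\cT_+$, the terms with $\tau\le T/2<s$ contribute at least $c/\sigma$.

\textbf{Step 3.} By \eqref{eq:dp}, $u(t)$ is $A$-Lipschitz. The constraint on the control is inactive, so $v(t)=-\nabla_hRu(t+1)$ and $|v|\le\sqrt dA$. Equation \eqref{eq:dp} becomes $u(t)=Pu(t+1)+\dt(\phi-|v|^2/2)(t)$. Hence $v=-\cL^*(\phi-|v|^2/2)$, and
\[
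m-1+\cK\phi=\cK(|v|^2/2)+\cL\big((m-1)v\big).
\]
Step 1, applied to $m-1=\cL(mv)$, gives $\|m-1\|_{\infty,2}\le C\sigma^{-1/2}A(1+\|m-1\|_{\infty,2})$. Since $A\le c\sqrt\sigma$, we deduce that $\|m-1\|_{\infty,2}\le C\sigma^{-1/2}A$. Step 1 then bounds both terms on the right by $CA^2/\sigma$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:gfw}}

Choose two distinct frequencies in $\Xi$. Let $\psi_1^c,\psi_2^c$ be the corresponding cosines, let $\psi_1,\psi_2$ be their cell averages, and let $z_i(m)=\int\psi_i^cm$. Put $a=c_0\sigma$, with $c_0$ a small constant. The functions $a\psi_i^c$ have $C^2$-norm at most $Cc_0$. The two couplings below therefore define model games. We normalize their potentials so that $F^c(t,1)=0$. Then the solution is $X^*=(1,0)$ and $J^*=0$.

\begin{proof}[Proof of Theorem \ref{thm:gfw}(1)]
Take
\[
f^c(t,x,m)=(2t-1)_+\min\big\{L(z_1(m)-1/16)_+,\,a\big\}\,\psi_1^c(x),\qquad m^0(t)=1+\psi_1 .
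\]
Since $z_1(m^0(t))\ge1/8$, we have $f[m^0]=a\chi\psi_1$. This cost is $Cc_0\sqrt\sigma$-Lipschitz. By Lemma \ref{lm:linear}, $\|m^1-1+a\cK(\chi\psi_1)\|_{\infty,2}\le Cc_0^2$, and $\|a\cK(\chi\psi_1)\|_{\infty,2}$ is of order $c_0$. We can thus fix $c_0$ so that
\[
c\le\|m^1-1\|_{\infty,2}\le1/16,\qquad |v^1|^2\le C\sigma .
\]
The coupling and its potential vanish on the segment $[X^*,X^1]$. By induction, $\bar X^k=X^*$ and $X^k=X^*+s_k(X^1-X^*)$, with $s_1=1$ and $s_{k+1}=(1-\lambda_k)s_k$. We have $m^1\le\max\{1,m^1\}\,m^k\le K_1m^k$. Hence
\[
\bar\gamma_k=\gamma_k=G(X^k)\le\tfrac12K_1s_k^2\,(|v^1|^2,m^1)\le C\sigma s_k^2 .
\]
The rule \eqref{eq:rule} gives $\lambda_k\le C/\kappa$. Finally, Lemma \ref{lm:growth} with $\phi=0$ gives $\gamma_k\ge c\sigma s_k^2$.
\end{proof}

The second part perturbs the classical analysis of steepest descent \cite{Aka,For}.

\begin{proof}[Proof of Theorem \ref{thm:gfw}(2)]
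Let $L_1=L/2$ and $L_2=\sigma$, and take
\[
f^c(t,x,m)=\sum_{i=1}^2\max\big\{-a,\min\{L_iz_i(m),a\}\big\}\,\psi^c_i(x).
\]
Fix the mesh. In this proof, the terms $O(\cdot)$ may depend on the mesh and on the game.

\textbf{Step 1.} Near $X^*$, the set $\cA$ is parametrized by $w$ in a neighborhood of $0$. The functions $G$ and $J$ are smooth there. With $Z_iw(t)=\langle\psi_i,\cL w(t)\rangle$,
\[
G=\tfrac12\|w\|^2+O(\|w\|^3),\qquad J=\tfrac12(w,Hw)+O(\|w\|^3),\qquad H=I+L_1Z_1^*Z_1+L_2Z_2^*Z_2 .
\]
By Lemma \ref{lm:linear}, $Z_1Z_2^*=0$ and $\|Z_i\|^2\le C/\sigma$. Testing $Z_iZ_i^*$ on $\chi$ gives $\|Z_i\|^2\ge c/\sigma$. Thus $H$ has orthonormal eigenvectors $w_1,w_2$ with eigenvalues $H_1\ge c\kappa$ and $H_2\in(1,C]$.

By the implicit function theorem and convexity, the best response to $f[1+\cL w]$ has flux $(I-H)w+O(\|w\|^2)$. The search direction is therefore $-Hw+O(\|w\|^2)$. Along it, the derivative of $J$ with respect to the stepsize $\lambda$ is $-\|Hw\|^2+\lambda(Hw,H^2w)+O(\|w\|^3)$. The leading part vanishes at $\lambda(w)=\|Hw\|^2/(Hw,H^2w)$, which lies in $(0,1]$. Consequently,
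\begin{equation}\label{eq:sd}
w^{k+1}=\mathcal S(w^k)+O(\|w^k\|^2),\qquad\mathcal S(w)=w-\lambda(w)Hw .
\end{equation}
The map $\mathcal S$, extended by $\mathcal S(0)=0$, is homogeneous of degree one and smooth away from $0$. It is thus Lipschitz.

\textbf{Step 2.} Let $\|w\|_H^2=(w,Hw)$, $w'=\mathcal S(w)$ and $w''=\mathcal S(w')$. Since $(Hw,Hw')=0$, we have $(w'',Hw)=(w',Hw)=(w',Hw')$. Hence $\|w'\|_H^2\le\|w\|_H\|w''\|_H$. Let $\rho_k=\|w^{k+1}\|_H/\|w^k\|_H$. By \eqref{eq:sd}, as long as $\rho_k\ge1/2$,
\[
\rho_{k+1}\ge\rho_k-O(\|w^k\|).
\]

\textbf{Step 3.} For small $\eta>0$, take $m^0=1+\cL w^0$ with $w^0=-\eta\sum_iw_i/(H_i(H_i-1))$. Then $w^1=\eta\sum_iw_i/H_i+O(\eta^2)$, and a direct computation gives
\[
\rho_1=\frac{H_1-H_2}{H_1+H_2}+O(\eta).
\]
The convex function $J$ has a non-degenerate minimum, and $\gamma_k$ decreases geometrically by Theorem \ref{thm:upper}. So the iterates remain near $X^*$ and $\sum_k\|w^k\|=O(\eta)$. For $\eta$ small enough, Step 2 gives $\rho_k\ge1-C/\kappa$ for all $k$. Since $\gamma_k\sim\|w^k\|_H^2/2$, the proof is complete.
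\end{proof}

\section{Lower bounds for general methods}\label{sec:general}

\subsection{A zero-chain with an $\ell^2$-$\ell^1$ Lipschitz gradient}

Let $n,b\ge1$ be integers, let $a>0$, and let $0<\beta\le1/(2b)$. For $j\ge1$, set
\[
a_j=a\,2^{-\lfloor(j-1)/b\rfloor},\qquad\Gamma_j=8\sum_{i=j}^\infty a_i^2 .
\]
Summing geometric series, we obtain
\begin{equation}\label{eq:sums}
\sum_{i\ge j}a_i\le2ba_j,\qquad\sum_{j\le i}\frac{a_i}{a_j}\le2b,\qquad2ba_j^2\le\Gamma_j\le11ba_j^2 .
\end{equation}
A \emph{block} is a maximal subset $I$ of $\{1,\dots,n\}$ on which $a_j$ takes a constant value $a_I$. For $p\in\R^n$, we write $p_I=\sum_{j\in I}p_j$. For $z\in\R^n$, define
\begin{align*}
Y_j(z)&=\Gamma_j-a_jz_j+\beta\sum_{j<i\le n}a_iz_i,\\
\Psi(z)&=\max\Big\{\sum_jp_jY_j(z)-\sum_ja_j^2p_j^{3/2}-\sum_Ia_I^2p_I^2\ \Big|\ p\ge0,\ \sum_jp_j\le1\Big\},\\
\Phi(z)&=\Psi(z)-\beta\sum_{i\le n}a_iz_i .
\end{align*}
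The power $3/2$ makes the maximizer sparse. The block terms control the exchange of weight between different scales.

\begin{lem}\label{lm:chain}
The function $\Phi$ is convex and $C^1$, and $\Psi\ge0$. Moreover:
\begin{enumerate}
\item For all $z$ and $z'$, $|\nabla\Phi(z)|_1\le2a$ and $|\nabla\Phi(z)-\nabla\Phi(z')|_1\le32|z-z'|_2$.
\item Let $j\le n$. If $|z_i|\le a_n$ for all $i\ge j$, then $\partial_i\Phi(z)=0$ for all $i>j$, and $\Psi(z)\ge ba_j^2$.
\item Let $Z_1,Z_2>0$ satisfy $Z_1\ge11b+2\beta bZ_2$. If $Z_1a_i\le z_i\le Z_2a_i$ for all $i$, then $\Psi(z)=0$.
\end{enumerate}
\end{lem}

\begin{proof}
The function $\Psi$ is a maximum of affine functions, and the choice $p=0$ shows that $\Psi\ge0$. The maximizer $p$ is unique, by strict concavity. Thus $\Phi$ is $C^1$, with
\begin{equation}\label{eq:grad}
\partial_i\Phi(z)=-a_i\Big(p_i+\beta\Big(1-\sum_{j<i}p_j\Big)\Big).
\end{equation}
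Together with \eqref{eq:sums}, this gives $|\nabla\Phi|_1\le2a$. The optimality conditions provide $\tau\ge0$ such that $\tau(1-\sum_jp_j)=0$ and
\begin{equation}\label{eq:kkt}
\tfrac32a_j^2\sqrt{p_j}=\big(Y_j-\tau-2a_j^2p_I\big)_+,\qquad j\in I .
\end{equation}

\textbf{Step 1: Lipschitz estimate.} Let $(p',\tau')$ correspond to $z'$. Set
\[
s_j=a_j(p_j-p_j'),\qquad s_I=\sum_{j\in I}s_j,\qquad\zeta_j=\frac{Y_j(z)-Y_j(z')}{a_j},\qquad x_I=\frac{\tau-\tau'}{a_I}.
\]
The positive part is non-decreasing and $1$-Lipschitz. Subtracting the two versions of \eqref{eq:kkt}, we obtain
\begin{equation}\label{eq:s}
s_j=\alpha_j(\zeta_j-x_I-2s_I),\qquad0\le\alpha_j\le\tfrac23\Big(\sqrt{p_j}+\sqrt{p'_j}\Big),\qquad j\in I .
\end{equation}
In particular, $|\alpha|_2\le4/3$. Let
\[
\alpha_I=\sum_{j\in I}\alpha_j,\qquad E_I=\sum_{j\in I}\alpha_j\zeta_j,\qquad\bar E_I=\sum_{j\in I}\alpha_j|\zeta_j|,\qquad\omega_I=\frac{\alpha_I}{1+2\alpha_I}\le\frac12 .
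\]
Summing \eqref{eq:s} over $I$ gives
\begin{equation}\label{eq:sI}
\alpha_I(x_I+2s_I)=E_I-s_I,\qquad s_I=\frac{E_I}{1+2\alpha_I}-\omega_Ix_I .
\end{equation}
By complementarity, $\sum_Ix_Is_I=(\tau-\tau')\sum_j(p_j-p_j')\ge0$. Therefore
\[
\sum_I\omega_Ix_I^2\le\sum_I\omega_I|x_I|\max_{j\in I}|\zeta_j| ,
\]
and the Cauchy-Schwarz inequality yields $\sum_I\omega_Ix_I^2\le|\zeta|_2^2$. If $\tau\ne\tau'$, the numbers $|x_I|$ form a geometric sequence of ratio $2$, so
\[
\sum_I\omega_I|x_I|\le\sum_I\min\Big\{|x_I|,\frac{|\zeta|_2^2}{|x_I|}\Big\}\le4|\zeta|_2 .
\]
The resulting bound is trivial if $\tau=\tau'$. By \eqref{eq:s} and \eqref{eq:sI},
\[
\sum_{j\in I}|s_j|\le\bar E_I+|E_I-s_I|\le3\bar E_I+\omega_I|x_I| .
\]
Hence $|s|_1\le3|\alpha|_2|\zeta|_2+4|\zeta|_2\le8|\zeta|_2$.

Let $Q_{ji}=\beta a_i/a_j$ for $i>j$, and $Q_{ji}=0$ otherwise. By \eqref{eq:sums}, the row and column sums of $Q$ are at most $1$. So $Q$ and $Q^\top$ have norm at most $1$ on $\ell^1$ and on $\ell^2$. Point (1) follows from the identities $\zeta=(Q-I)(z-z')$ and $\nabla\Phi(z)-\nabla\Phi(z')=(Q^\top-I)s$.

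\textbf{Step 2: Chain property.} Under the hypothesis of (2), $|Y_i-\Gamma_i|\le2a_i^2$ for $i\ge j$. Equation \eqref{eq:kkt} at the index $j$ gives
\[
\tau\ge Y_j-\tfrac72a_j^2\ge\Gamma_{j+1}+\tfrac52a_j^2 .
\]
Thus $\tau>0$, and $\tau>Y_i$ for $i>j$. It follows that $p_i=0$ for $i>j$ and that $p_1+\dots+p_j=1$. By \eqref{eq:grad}, $\partial_i\Phi(z)=0$ for $i>j$. Testing the maximum with the $j$-th unit vector gives $\Psi(z)\ge\Gamma_j-4a_j^2\ge\Gamma_j/2\ge ba_j^2$.

\textbf{Step 3.} Under the hypothesis of (3), $Y_j\le a_j^2(11b-Z_1+2\beta bZ_2)\le0$ for all $j$. Hence $\Psi(z)=0$.
\end{proof}

\subsection{Embedding in a mean field game}

Let $B\ge1$ be a constant depending only on $d$, large enough for the two constructions below. Let $c_1\in(0,1]$ be a constant, to be chosen in each construction. We take
\[
\nu=\frac{L}{32B^2},\qquad\beta=\sqrt{\frac\sigma\nu},\qquad b=\Big\lfloor\frac{c_1^2}{30\beta}\Big\rfloor .
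\]
For large $\kappa$, we have $b\ge1$, $\nu\ge\sigma$ and $c\sqrt\kappa\le b\le C\sqrt\kappa$.

A \emph{frame of scale} $\Omega\ge\sigma^{-1/2}$ is a family $\psi^c_j(t)\in C^2(\mathbb T^d)$, with $j\le n$ and $t\in\cT$, that has two properties. For each $t$, its members are orthogonal in $\mathbb L^2$. Their derivatives of order $i\in\{0,1,2\}$ are bounded by $B\Omega^i$. We denote the cell averages by $\psi_j(t)$, and we define
\begin{equation}\label{eq:F}
F^c(t\dt,m)=\nu\chi(t)\Phi(z(t,m)),\qquad z_j(t,m)=\int_{\mathbb T^d}\psi_j^c(t)(m-1).
\end{equation}
If the frame does not depend on time, we extend $F^c$ to all times $s\in[0,1]$ by replacing $\chi(t)$ with $(2s-1)_+$. Otherwise, we interpolate affinely between the grid times and keep $F^c$ constant on the last step. For a density on $S$,
\[
z_j(t,m)=\langle\psi_j(t),m-1\rangle,\qquad f(t,\cdot,m)=\nu\chi(t)\sum_j\partial_j\Phi(z(t,m))\,\psi_j(t).
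\]

\begin{prop}\label{prop:embed}
Let $a\le c\,\sigma\Omega^{-2}2^{-n/b}$. If the frame depends on time, assume also that $a\le c\dt$. Then \eqref{eq:F} defines a model game. Suppose moreover that
\begin{equation}\label{eq:response}
c_1a_j\le\sigma\Big\langle\psi_j(t),\cK\Big(\chi\sum_{i\le n}a_i\psi_i\Big)(t)\Big\rangle\le\frac{a_j}{c_1},\qquad j\le n,\ t\in\cT_+ .
\end{equation}
Then every $X=(m,w)\in\cA$ such that $|z_n(t,m(t))|\le a_n$ for all $t\in\cT$ satisfies
\[
J(X)-J^*\ge c\,\sigma a^22^{-2n/b}.
\]
\end{prop}

\begin{proof}
Bessel's inequality gives $|z(t,m)-z(t,m')|_2\le B\|m-m'\|_{\mathbb L^2}$. By Lemma \ref{lm:chain}(1), the coupling is Lipschitz from $\mathbb L^2$ to $\mathbb L^\infty$ with constant $32\nu B^2=L$. It is bounded by $Ca$, and its first two space derivatives are bounded by $Ca\Omega^2\le1$. Its Lipschitz constant in time is at most $Ca$, or $Ca/\dt$ in the interpolated case. The potential is convex, so we have a model game.

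Let $\phi^*=-\nu\beta\chi\sum_{i\le n}a_i\psi_i$. Up to an additive constant,
\begin{equation}\label{eq:split}
J(X)=J_{\phi^*}(X)+\nu\dt\sum_{t\in\cT_+}\chi(t)\Psi\big(z(t,m(t))\big).
\end{equation}
We claim that the second term vanishes at $X^*=(m^*,w^*)=\br(\phi^*)$. The cost $\phi^*$ is $A$-Lipschitz with $A\le Ca\Omega$. Since $a_n\ge a2^{-n/b}$, the hypothesis on $a$ makes $A^2/\sigma$ a small multiple of $a_n\le1$. Lemma \ref{lm:linear}(3) thus gives
\[
\big|z_j(t,m^*(t))+\langle\psi_j(t),\cK\phi^*(t)\rangle\big|\le a_n\le a_j .
\]
We have $\nu\beta/\sigma=1/\beta$ and $\beta\le c_1/2$. By \eqref{eq:response}, for $t\in\cT_+$,
\[
Z_1=\frac{c_1}{2\beta}\le\frac{z_j(t,m^*(t))}{a_j}\le\frac2{c_1\beta}=Z_2 .
\]
Since $11b+2\beta bZ_2\le15b/c_1\le Z_1$, Lemma \ref{lm:chain}(3) proves the claim.

So $X^*$ minimizes both terms of \eqref{eq:split}, and $J(X)-J^*$ is at least the second term. By Lemma \ref{lm:chain}(2) with $j=n$, this term is at least $c\nu ba_n^2\ge c\sigma a^22^{-2n/b}$.
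\end{proof}

\subsection{Proof of the lower bound for best-response methods}

\begin{proof}[Proof of Theorem \ref{thm:br}]
Let $n=k+1$. Since $n\le q^d$, we can choose distinct frequencies $\xi_1,\dots,\xi_n\in\Xi$. The functions $\psi_j^c=\psi^c_{\xi_j}$ form a time-independent frame of scale $\Omega=\sigma^{-1/2}$. The middle term of \eqref{eq:response} equals $a_j\sigma\widehat\cK_t(\xi_j)\|\psi_j\|_2^2$. By Lemma \ref{lm:linear}(2), \eqref{eq:response} holds on every admissible mesh for a suitable $c_1$. We take
\[
a=c_0\Lambda^{-3}\sigma^22^{-n/b},
\]
with $c_0$ a small constant. The resulting model game does not depend on the mesh.

Let $\bar X^j=\br(\phi^j)$ be as in Definition \ref{def:br}. We prove by induction on $j$ that
\begin{equation}\label{eq:leak}
|\langle\psi_i,\bar m^j(t)\rangle|\le a_n/\Lambda\qquad\text{for all }i>j\text{ and all }t .
\end{equation}
This is clear for $j=0$. Suppose that it holds up to $j-1$. The $\psi_i$ have mean zero, so $|z_i(m')|\le a_n$ for $m'\in\mathcal M_{j-1}$ and $i\ge j$. By Lemma \ref{lm:chain}, each $\phi^j(t)$ lies in the span of $\psi_1,\dots,\psi_j$ and is $C\Lambda a\Omega$-Lipschitz. By Lemma \ref{lm:linear}(2), $\cK\phi^j(t)$ lies in the same span. For $i>j$, Lemma \ref{lm:linear}(3) then gives
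\[
|\langle\psi_i,\bar m^j(t)\rangle|\le C\Lambda^2a^2\sigma^{-2}\le Cc_0\,a_n/\Lambda .
\]
This proves \eqref{eq:leak} if $c_0$ is small enough.

Consequently, $|z_n(m')|\le a_n$ on $\mathcal M_k$. Proposition \ref{prop:embed} gives $J(X)-J^*\ge c\Lambda^{-6}\sigma^52^{-4n/b}$, and the theorem follows from $b\ge c\sqrt\kappa$.
\end{proof}

\subsection{Proof of the lower bound for deterministic algorithms}

A resisting oracle chooses each new direction orthogonal to the previous queries. Here one query contains $T$ densities, and $T$ may exceed the number of useful frequencies. We therefore let the directions depend on time. They must remain bounded, for the coupling to be Lipschitz into $\mathbb L^\infty$. They must also remain close to a fixed oscillation, for the best response to amplify them. A random choice meets both requirements.

We use Gaussian concentration in the following form \cite[Thm.\ 5.5]{BLM}. If $\mathsf g$ is a standard Gaussian vector and $\Theta$ is $A$-Lipschitz, then
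\begin{equation}\label{eq:gauss}
\mathbb E\exp\big(s(\Theta(\mathsf g)-\mathbb E\Theta(\mathsf g))\big)\le\exp(s^2A^2/2),\qquad s\in\R .
\end{equation}

Let $l=\lfloor N/(4q)\rfloor$ and $n_0=(4q)^d$. Then $1/(8q)\le lh\le1/(4q)$. Choose $n_0$ disjoint cubes of $l^d$ points in $S$, with indicator functions $\varphi_1,\dots,\varphi_{n_0}$, and set
\[
U(\mathsf g)=\sum_{i=1}^{n_0}\sin(\mathsf g_i)\varphi_i,\qquad\mathsf g\in\R^{n_0}.
\]
The map $U$ is odd, satisfies $\|U\|_\infty\le1$, and is $n_0^{-1/2}$-Lipschitz for $\|\cdot\|_2$. For a space $W$ of functions on $S$, let $\Pi_W$ be the projection, for $\|\cdot\|_2$, onto the symmetric convex set $\{\psi\perp W\mid\|\psi\|_\infty\le2\}$. It is odd and $1$-Lipschitz. The next lemma is a net argument in the spirit of Kashin \cite{Kas}.

\begin{lem}\label{lm:net}
For $\delta\in(0,1]$ and $\mathsf g$ standard Gaussian,
\[
\mathbb P\big(\|U(\mathsf g)-\Pi_WU(\mathsf g)\|_2>3\delta\big)\le(5/\delta)^{\dim W}e^{-n_0\delta^2/2}.
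\]
\end{lem}

\begin{proof}
Let $d_W(y)=\min_{w\in W}\|y-w\|_1$. The support function of the convex set above is $2d_W$. By duality,
\[
\|U-\Pi_WU\|_2=\max_{\|y\|_2\le1}\ \langle y,U\rangle-2d_W(y).
\]
Let $\mathcal N$ be a $\delta$-net of $\{w\in W\mid\|w\|_1\le2\}$ for $\|\cdot\|_1$, with at most $(5/\delta)^{\dim W}$ points. For $w\in\mathcal N$, let $y_w$ minimize $\|y-w\|_1$ over $\|y\|_2\le1$.

Let $\|y\|_2\le1$. A point of $W$ nearest to $y$ for $\|\cdot\|_1$ has norm at most $2$. So some $w\in\mathcal N$ satisfies $\|y-w\|_1\le d_W(y)+\delta$, and then $\|y-y_w\|_1\le2d_W(y)+2\delta$. Since $\|U\|_\infty\le1$, we deduce that
\[
\|U-\Pi_WU\|_2\le2\delta+\max_{w\in\mathcal N}\langle y_w,U\rangle .
\]
Each $\langle y_w,U(\mathsf g)\rangle$ is centered and $n_0^{-1/2}$-Lipschitz. We conclude with \eqref{eq:gauss} and a union bound.
\end{proof}

\begin{lem}\label{lm:mean}
For $t\in\cT_+$, the function $\Theta_t=\sigma\langle U,\cK(\chi U)(t)\rangle$ is $Cn_0^{-1/2}$-Lipschitz, and $\mathbb E\Theta_t(\mathsf g)\ge c$.
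\end{lem}

\begin{proof}
The Lipschitz bound follows from Lemma \ref{lm:linear}(1) and $\|U\|_2\le1$. By independence and translation invariance,
\[
\mathbb E\Theta_t=\mathbb E[\sin^2\mathsf g_1]\;n_0\,\sigma\sum_\xi\widehat\cK_t(\xi)|\hat\varphi_1(\xi)|^2,\qquad\text{where }\sum_\xi|\hat\varphi_1(\xi)|^2=(lh)^d\le\frac1{n_0}.
\]
For $\xi\in\Xi$, we have $\xi_ilh\le1/2$, so
\[
|\hat\varphi_1(\xi)|=\prod_{i=1}^d\frac{h\sin(\pi\xi_ilh)}{\sin(\pi\xi_ih)}\ge\Big(\frac{2lh}\pi\Big)^d .
\]
Lemma \ref{lm:linear}(2) gives $\mathbb E\Theta_t\ge c\,n_0q^d(lh)^{2d}-C\sigma$. The first term is bounded below by a positive constant, and $\sigma$ is small.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:oracle}]
Let $C_1$ be the constant in the bound on $\cK$ of Lemma \ref{lm:linear}(1). Choose $c_1$ such that $\mathbb E\Theta_t\ge4c_1$ on $\cT_+$ and $C_1+1\le1/c_1$. Let $n=k+1$ and $a=c_0\dt^32^{-n/b}$, with $c_0$ a small constant. This fixes $\Phi$. We regard the density of the output as a last query $m^n$.

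\textbf{Step 1: The answers.} Let $\mathsf g^1,\dots,\mathsf g^n$ be independent standard Gaussian vectors. Suppose that $\psi_1,\dots,\psi_{j-1}$ have been defined and that $m^j$ has been submitted. For $t\in\cT$, let $W_j(t)$ be the span of
\[
m^i(t)-1\quad(i\le j),\qquad\psi_i(t)\quad(i<j),\qquad\cK(\chi\psi_i)(t)\quad(i<j).
\]
This space has dimension at most $3n$ and is determined by $\mathsf g^1,\dots,\mathsf g^{j-1}$. Set
\[
\psi_j(t)=\Pi_{W_j(t)}U(\mathsf g^j).
\]
Then $\|\psi_j(t)\|_\infty\le2$ and $\|\psi_j(t)\|_2\le1$. Let $z^j(t)\in\R^n$ have coordinates $\langle\psi_i(t),m^j(t)-1\rangle$ for $i<j$, and $0$ for $i\ge j$. If $j\le k$, we answer with
\[
\nu\chi(t)\Phi(z^j(t))\qquad\text{and}\qquad\nu\chi(t)\sum_{i\le j}\partial_i\Phi(z^j(t))\,\psi_i(t).
\]

\textbf{Step 2: The game.} Fix $\eta\in C_c^\infty((-1/2,1/2)^d)$ with integral $1$. For $y$ in the cell of $x\in S$, set $\psi_j^c(t,y)=\psi_j(t,x)\,\eta((y-x)/h)$. This is a frame of scale $\Omega=1/h$, with cell averages $\psi_j(t)$. Since $\dt^3\le\sigma h^2$, Proposition \ref{prop:embed} provides a model game for every outcome of the Gaussian vectors.

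For $i\ge j$, the function $\psi_i(t)$ is orthogonal to $m^j(t)-1$. Hence $z(t,m^j(t))=z^j(t)$. By Lemma \ref{lm:chain}(2), the answers of Step 1 are the true values of $F$ and $f$ for this game. Moreover, the output satisfies $z_n(t,m^n(t))=0$. If \eqref{eq:response} holds, Proposition \ref{prop:embed} therefore gives
\[
J(X)-J^*\ge c\,\sigma\dt^62^{-4n/b}\ge c\,\dt^7e^{-Ck/\sqrt\kappa}.
\]
It remains to show that \eqref{eq:response} has positive probability.

\textbf{Step 3: The response condition.} Let $E_{ji}(t)=\sigma\langle\psi_j(t),\cK(\chi\psi_i)(t)\rangle$. By construction, $E_{ji}=0$ for $i<j$. The middle term of \eqref{eq:response}, divided by $a_j$, is thus $E_{jj}(t)+V_j(t)$, where
\[
V_j(t)=\sum_{j<i\le n}\frac{a_i}{a_j}E_{ji}(t).
\]
By Lemma \ref{lm:linear}(1), $|E_{jj}(t)|\le C_1$ and
\[
|E_{jj}(t)-\Theta_t(\mathsf g^j)|\le2C_1\max_{s\in\cT}\|\psi_j(s)-U(\mathsf g^j)\|_2 .
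\]
Take $\delta=\min\{1,c_1/(6C_1)\}$. We apply Lemma \ref{lm:net} conditionally on $\mathsf g^1,\dots,\mathsf g^{j-1}$, and we apply \eqref{eq:gauss} to $\Theta_t$. This shows that $E_{jj}(t)\ge2c_1$ for all $j\le n$ and $t\in\cT_+$, outside an event of probability at most $nT\,e^{Cn-cn_0}$.

Now let $i>j$. Conditionally on $\mathsf g^1,\dots,\mathsf g^{i-1}$, the variable $E_{ji}(t)$ is an odd and $C_1n_0^{-1/2}$-Lipschitz function of $\mathsf g^i$. Applying \eqref{eq:gauss} successively for $i=n,\dots,j+1$, and using $\sum_{i>j}(a_i/a_j)^2\le2b$, we obtain
\[
\mathbb E\,e^{sV_j(t)}\le\exp(s^2C_1^2b/n_0),\qquad s\in\R .
\]
Hence $|V_j(t)|\le c_1$ for all $j$ and $t$, outside an event of probability at most $2nTe^{-cn_0/b}$.

We have $n_0\ge\sigma^{-d/2}$ and $n\le\sigma^{-d/2}\le T^{d/2}$, so $\log(nT)\le C\log T$. If the constant in \eqref{eq:range} is small enough, the two exceptional probabilities have a sum less than $1$. On the remaining event, $c_1\le E_{jj}+V_j\le C_1+c_1\le1/c_1$, which is \eqref{eq:response}.
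\end{proof}

\subsection{Discussion on convergence constants}

We return to two questions raised in \cite{LP}.

\emph{Weak coupling.} It is observed in \cite[Sec.\ 4.5]{LP} that the plain best-response iteration contracts with factor $1/2$ when $L$ is below a threshold. That threshold is exponentially small in $1/\sigma$. The proof of Theorem \ref{thm:upper} shows that $L\le\mu\sigma$ suffices, since the rule \eqref{eq:rule} then returns $\lambda_k=1$.

\emph{Vanishing viscosity.} The conclusion of \cite{LP} proposes an extension to degenerate games. A first-order game can be discretized by the theta-scheme with the smallest viscosity that \eqref{eq:cfl} allows, namely $\sigma=Mh/(2(1-\theta))$. Take $L=1$.

The sublinear rate of \cite{LP} remains mesh-independent in this regime. Indeed, $\|m^k-\bar m^k\|_{\infty,2}^2\le2K_1$, so \eqref{eq:descent} and the usual induction \cite{Jag} give $\gamma_k\le C/k$ for Algorithm \ref{alg:gfw}. For the rule \eqref{eq:rule}, this order cannot be improved uniformly in $h$ over $\cG(1)$: Theorem \ref{thm:gfw}(1) with $h=1/k$ gives $\gamma_k\ge c/k$ for large $k$.

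The linear rate is lost. For $k$ of order $h^{-1/2}$, Theorem \ref{thm:br} gives a gap of at least $ck^{-10}$. Hence no best-response method with fixed $\Lambda$ satisfies $\gamma_k\le C\delta^k$, with $\delta<1$, uniformly in $h$ over $\cG(1)$. For $d\ge2$ and $\dt$ of order $h$, Theorem \ref{thm:oracle} gives the same conclusion for all deterministic algorithms in the sense of Definition \ref{def:oracle}.

\section{Conclusion}

For the games considered here, the mesh-independent rate is governed by $\kappa=L/\sigma$. The exponential constant of \cite{LP} can be replaced by a multiple of $\kappa$, and this order is sharp for GFW with either of the two stepsizes. A change of algorithm lowers it to $\sqrt\kappa$. In the ranges of Corollary \ref{cor}, no further gain is possible, whether one counts best responses or evaluations of the coupling.

These are worst-case statements. The hard games depend on $\sigma$ and $L$. They also depend on $k$ and $\Lambda$ in Theorem \ref{thm:br}, and on $k$, the mesh and the algorithm in Theorem \ref{thm:oracle}. They react to oscillations of wavelength $\sqrt\sigma$, so they say nothing about couplings that are uniformly Lipschitz for a Wasserstein distance.

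Three cases are not settled here. The first is the range $k\ge\sigma^{-d/2}$. The second is that of randomized algorithms in Theorem \ref{thm:oracle}. The third is $d=1$ with $L=1$ and $\varepsilon\le\sigma^6$, where our bounds on the number of best responses are of order $\sigma^{-1/2}$ and $\sigma^{-1/2}\log(1/\varepsilon)$.

\end{document}
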